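# An approximation scheme for information collection on an acyclic graph with high measurement noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We approximate the Bayes-optimal policy for making $N$ noisy edge measurements before choosing a path in an acyclic graph with $m$ edges and independent Gaussian priors. For fixed accuracy, our algorithm runs in time quasi-polynomial in $mN$. If each noise variance is at least $3N+1$ times the prior variance, then $\lceil(1+\varepsilon)N\rceil$ measurements match the optimal opportunity cost for $N$ measurements, for arbitrary prior means, up to an arbitrarily small additive error that does not grow with the graph. If all paths have equal prior values, and $N$ is at most polylogarithmic times each noise-to-prior variance ratio, we obtain a $1-\varepsilon$ fraction of the optimal value of information with no extra measurements. If also the variances are comparable across edges, and $N$ is at most of the order of that ratio, a polynomial-time bisection policy obtains a constant fraction.

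## 1 Introduction

Suppose that we must choose a path through a directed acyclic graph whose edge values are unknown. Our beliefs about the edges are independent and Gaussian. Before choosing, we may make $N$ noisy measurements of single edges, each selected in light of the earlier results. Ryzhov & Powell (2011) introduced this problem. They regarded the optimal policy as intractable and proposed the knowledge gradient (KG) policy, which is optimal for $N=1$ and as $N\to\infty$.

This leaves the question of whether a provably near-optimal policy can be computed for the budget that is actually available. We show that it can when the noise is high, meaning that $N$ is not much larger than the ratio of noise variance to prior variance. The experiments of Ryzhov & Powell (2011) on layered graphs lie in this regime, with a ratio of about 100 and budgets of at most 100. Three examples show the range of behavior that such a policy must cover:

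1. *Parallel edges.* There is one decision to make, and the problem is ranking and selection.

2. *A chain of pairs of parallel edges.* There are many separate decisions, and the budget must be divided among them. A long chain can be worth studying even if all its paths initially look poor.

3. *A road with many exits.* There is again one decision, but we can profit repeatedly from a binary search for the exit.

A general graph nests and overlaps these structures, with different variances on different edges.

The KG method comes from ranking and selection (Gupta & Miescke (1996), Frazier et al. (2008)), and was extended to linear programs by Ryzhov & Powell (2012). For selecting one of several independent alternatives with non-negative rewards, Guha & Munagala (2007) gave a constant-factor approximation, and Guha (2026) obtains the factor 0.43. Fu et al. (2018) give an approximation scheme when one measurement reveals an alternative exactly. Singla (2018) and Gupta et al. (2019) treat costly information in combinatorial problems that admit suitable greedy algorithms. These results do not cover paths in general acyclic graphs.

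Work on pure exploration does cover paths (Chen et al. (2017), Katz-Samuels et al. (2020), Matsypura et al. (2026)). It bounds the number of measurements needed to identify a good path, whereas our budget may be too small to measure each edge once. We know of no earlier approximation scheme for the Bayesian graph problem.

Our analysis uses the shifting technique of Baker (1994), the Gaussian transportation inequality of Talagrand (1996), and entropy bounds on selection bias in the spirit of Russo & Zou (2016). Describing a perturbed optimal path as a concatenation of unperturbed ones is an idea of Afek et al. (2002).

The contributions are as follows. 1) We show that, on every acyclic graph, it is enough to measure polylogarithmically many distinct edges between consecutive nodes to which the policy has committed. The loss is a factor $1-\varepsilon$ in the standard deviations and an explicit additive term. 2) Under high noise, we deduce quasi-polynomial approximation schemes: an additive one with extra budget for arbitrary prior means, and a relative one for equal or non-negative prior path values. The variances need not be comparable. 3) For equal prior path values, comparable variances and high noise, we determine the optimal value of information up to a constant factor, and attain it with a simple policy. To do so, we approximate the Littlestone dimension of the set of paths in linear time. 4) We show that, in this last setting, KG can obtain only an $O(m^{-1/2})$ fraction of the optimum.

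Section 2 gives the model. Section 3 presents the approximation scheme, and Section 4 the bisection policy. The longest proof is in the Appendix.

## 2 Mathematical model

The graph is directed and acyclic, with origin $a$, destination $b$ and $m\ge2$ edges. Parallel edges are allowed, and every edge lies on a path from $a$ to $b$. We maximize the value of such a path; shortest paths are covered by a change of sign. For a vector $x$ and a path $p$, we write $x(p)=\sum_{e\in p}x_e$, and $p[u,v]$ is the part of $p$ between $u$ and $v$. The letter $C$ denotes absolute constants.

Let $E[u,v]$ be the set of edges that lie on some path from $u$ to $v$. By acyclicity, stretches of one path that share no edge have disjoint sets $E[u,v]$.

### 2.1 Learning about the edges

The values $\mu_e\sim\mathcal N(\mu^0_e,\sigma_e^2)$ are independent. Measuring $e$ returns $\mu_e$ plus independent $\mathcal N(0,\lambda_e^2)$ noise, where $\lambda_e>0$. An edge is *uncertain* if $\sigma_e>0$. We set $\sigma_e=0$ for edges that lie on every path, since they do not affect the decision. We assume that some edge is uncertain, and only measure uncertain edges. The quantities below refer to those edges.

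Let $n_e=\lambda_e^2/\sigma_e^2$. After $k$ measurements, the posterior mean of $\mu_e$ has variance $v_e(k)=\sigma_e^2k/(n_e+k)$. The $k$th measurement changes this mean by $s_{e,k}Z$, where the *innovation* $Z$ is standard normal and independent of the past, and

$$s_{e,k}^2=\frac{\sigma_e^2n_e}{(n_e+k-1)(n_e+k)}.$$

Write $s_e=s_{e,1}=\sigma_e/\sqrt{n_e+1}$, with extreme values $s_{\min}$ and $s_{\max}$. These formulas give

$$s_{e,k}\ \ge\ s_{e,k+j}\ \ge\ s_{e,k}\Big(1-\frac{j}{n_e+k-1}\Big), \tag{1}$$

$$v_e(k)\ \ge\ \frac{ks_e^2}{1+k/(n_e+1)}\ \ge\ \tfrac12\min(ks_e^2,\sigma_e^2). \tag{2}$$

We will use two parameters:

$$\rho=\max_e\frac{N}{n_e+1},\qquad \Delta=\max_e\Big(s_e\sqrt N+\frac{Ns_e^2}{\sigma_e}\Big)\le s_{\max}\sqrt N\,(1+\sqrt\rho). \tag{3}$$

High noise means that $\rho$ is not large. For bounded $\rho$, the quantity $\Delta$ is of the order of the gain from spending the whole budget on a single tie.

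### 2.2 The value of a policy

In step $t$, a policy measures an edge $e_t$ and changes its posterior mean by $\tilde s_tZ_t$. Let $X_e$ be the total change for edge $e$. After at most $N$ steps, the policy recommends a path $P$. Its *value* is

$$\mathbb E\mu(P)=\mathbb E\mu^0(P)+\mathbb EX(P),\qquad X(P)=\sum_t\tilde s_tZ_t1_{\{e_t\in P\}}.$$

For $\theta>0$, define

$$V_N(\theta)=\sup\ \mathbb E\big[\mu^0(P)+\theta X(P)\big],$$

where the supremum is over all policies. This is the optimal value when every $\sigma_e$ and $\lambda_e$ is multiplied by $\theta$. By backward induction, it is attained by a deterministic policy that makes exactly $N$ measurements.

Let $V_N=V_N(1)$ and $V_0=\max_p\mu^0(p)$. A policy's *value of information* is its value minus $V_0$. Its *opportunity cost* is $\mathbb E\max_p\mu(p)$ minus its value.

**Remark 2.1.** *One policy can run another internally. In step $t$, it can generate $Z_t$ artificially. Alternatively, it can measure any edge $e$ and supply the observed innovation, multiplied by a sign chosen beforehand. Either way, the internal run has its usual law. If the internal path $P$ is recommended and the sign is chosen correctly, a real step with standard deviation $s$ contributes*

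$$s\,\big|\mathbb E\big(Z_t1_{\{e\in P\}}\mid Z_1,\dots,Z_{t-1}\big)\big|$$

*in conditional expectation.*

## 3 The local policy

A *$K$-local policy* divides the route into *legs* by committing to intermediate nodes. Each leg $(u,v)$ has its own budget. Initially there is one leg $(a,b)$, with budget $N$. Three actions are available on a leg:

1. *Measure* an edge of $E[u,v]$, using one unit of the leg's budget. At most $K$ distinct edges of $E[u,v]$ may have been measured, counting this and all earlier measurements.
2. *Split* the leg at an intermediate node, and divide its remaining budget between the two parts.
3. *Close* the leg by choosing a path from $u$ to $v$.

The policy recommends the concatenation of the chosen paths. It may randomize and use its entire history.

### 3.1 Computation of the policy

Running times count arithmetic operations and evaluations of the normal cdf.

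**Proposition 3.1.** *For $0<\delta\le1/2$, a policy whose value is within $4\delta\Delta$ of that of the best $K$-local policy can be computed in time $(mN/\delta)^{O(K)}$.*

**Proof:** The state of a leg is $(u,v,n,S)$. Here $n$ is its budget, and $S$ lists its measured edges, with their measurement counts and changes $X_e$. Let $U(u,v,n,S)$ be the largest of the following:

- the value $\max_{p:u\to v}(\mu^0+X)(p)$;
- the value $\mathbb EU(u,v,n-1,S')$ of an allowed measurement, where $S'$ is the updated list;
- the value $U(u,w,n',S_1)+U(w,v,n-n',S_2)$ of a split, where $S_1,S_2$ are the restrictions of $S$.

Different legs have disjoint edge sets. Hence the sum of $U$ over open legs, plus the posterior values of closed legs, is a supermartingale under every $K$-local policy. It is a martingale under the maximizing actions, so those actions are optimal in this class.

To make the state space finite, round each increment $\tilde s_tZ_t$ to the nearest multiple of $\delta\Delta/N$ in $[-\Delta/\delta,\Delta/\delta]$. Since $(x-M)_+\le x^2/(4M)$ and $\tilde s_t^2\le\Delta^2/N$, the expected absolute error per step is at most $2\delta\Delta/N$. The value of every policy therefore changes by at most $2\delta\Delta$. Each rounded $X_e$ takes $O(N^2/\delta^2)$ values, so the rounded recursion has $(mN/\delta)^{O(K)}$ states. $\square$

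### 3.2 The structure of the recommended path

Number the edges, and break ties between paths by maximizing $\sum_{e\in p}2^e$. The *canonical path* $\gamma(u,v)$ is the best path from $u$ to $v$ under $\mu^0$. Subpaths of canonical paths are canonical. Consequently, the edges shared by two canonical paths form a single contiguous stretch.

Fix $\theta\in[1/2,1]$ and an optimal policy for $V_N(\theta)$. Let $P$ be the best path under $\mu^0+\theta X$, with the same tie-breaking rule. Define

$$\Gamma(p)=V_N(\theta)-\mu^0(p)+\Delta\ \ge\ \Delta .$$

Fix a threshold $0<s\le s_{\max}$. Starting from $u=a$, find the first edge $(y,z)$ of $P$ after $u$ such that $P[u,z]$ and $\gamma(u,z)$ differ in an edge with $s_e\ge s$. Call $(y,z)$ a *turn*, and repeat from $u=z$. Joining $a$, the turns and $b$ by canonical paths gives the *skeleton* of $P$. By construction, $P$ and its skeleton contain the same edges with $s_e\ge s$.

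A path with many turns offers many opportunities to learn. Optimality therefore limits their number.

**Proposition 3.2.** *For every outcome, the number $d$ of turns satisfies $s\sqrt{N(d+1)}\le C\,\Gamma(P)$.*

**Proof:** Since $s\sqrt N\le\Delta$, we may assume $d\ge1$. Each turn has an interval $(u,z)$ with $P[u,z]\ne\gamma(u,z)$. Some edge of $E[u,z]$ must have been measured, because $P[u,z]$ is the best path under $\mu^0+\theta X$. These sets are disjoint, so $d\le N$.

Now regard the realized path as a fixed path $p$, and consider a new policy. In each interval, choose an edge $e$ with $s_e\ge s$ on which the two routes differ. Measure it $k=\lfloor N/d\rfloor$ times, and take the route containing $e$ exactly when $X_e>0$. Switching to a canonical route never lowers the prior value, and $\mathbb EX(p)=0$. Thus

$$V_N(\theta)\ge\mu^0(p)+\theta\sum_e\sqrt{v_e(k)/2\pi},$$

where the sum is over the $d$ chosen edges.

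Put $x=s\sqrt{Nd}$. By (3), $\sigma_e\ge Ns^2/\Delta$. Together with (2), this gives $\min(x,x^2/\Delta)\le C\Gamma(p)$. If $x>\Delta$, the minimum is $x$. Otherwise, $x\le\Delta\le\Gamma(p)$. $\square$

When there are few turns, most edges carry nearly the same information about the path as some other edge.

**Proposition 3.3.** *Suppose that a random path consists of at most $h$ canonical paths joined by single edges, and let $0<\eta<1$. The edges of the graph can be partitioned into at most $C(h\log m/\eta)^2$ cells so that, for any two edges in the same cell, the path contains exactly one of them with probability at most $\eta$.*

**Proof:** Draw $k=\lceil2\log m/\eta\rceil$ independent copies of the path. Put two edges in the same cell if they belong to the same copies. A pair whose disagreement probability exceeds $\eta$ shares a cell with probability at most $m^{-2}$. Hence some sample separates all such pairs.

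This sample consists of at most $r=2hk$ pieces, each a canonical path or a single edge. Any two pieces share at most one contiguous stretch. Along one piece, the set of pieces containing the current edge therefore changes at most $2r$ times. There are at most $r(2r+1)+1$ cells. $\square$

### 3.3 Near-optimality of the policy

The main theorem places no restriction on the priors, the noise or the budget.

**Theorem 3.1.** *Let $0<\delta\le\varepsilon\le1/2$. There is a $K=(\log(2mN)/\delta)^{O(1/\varepsilon)}$ such that, on every acyclic graph, some $K$-local policy has value at least*

$$V_N(1-\varepsilon)-\delta\Delta. \tag{4}$$

*A policy satisfying (4) can be computed in time $\exp\big((\log(2mN)/\delta)^{O(1/\varepsilon)}\big)$.*

The proof is in the Appendix. It imitates the optimal policy, but commits in advance to a sparse set of edges of the eventual path. Proposition 3.2 shows that this costs little. Between these edges, Proposition 3.3 lets us redirect the measurements to a few representatives.

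Under high noise, the theorem gives two approximation schemes. The first allows arbitrary prior means.

**Corollary 3.1.** *Suppose that $\lambda_e^2\ge(3N+1)\sigma_e^2$ for all $e$, and let $0<\delta\le\varepsilon\le1/2$. Within the time bound of Theorem 3.1, we can compute a policy that makes at most $\lceil(1+\varepsilon)N\rceil$ measurements and has value at least*

$$V_N-\delta s_{\max}\sqrt N .$$

*Thus its opportunity cost exceeds the optimum for $N$ measurements by at most $\delta s_{\max}\sqrt N$.*

**Proof:** Let $r=\lceil\varepsilon N\rceil$ and $\alpha=r/N$. Run the optimal policy for $V_N$ internally, as in Remark 2.1, measuring the edges it requests. On a uniformly random set of $r$ steps, measure twice and supply the normalized total change. The internal run is independent of this set.

Suppose that step $t$ is the $k$th request for $e$. Let $D$ indicate that it is doubled, and let $j$ count the earlier doubled requests for $e$. By (1), the real standard deviation $s'_t$ satisfies

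$$\frac{s'_t}{\tilde s_t}\ge1+(\sqrt2-1)D-\frac{\sqrt2\,(j+D)}{n_e+k-1}.$$

Given the internal run, $\mathbb ED=\alpha$ and $\mathbb E(j+D)=\alpha k$. Also, $k/(n_e+k-1)\le1/4$. The ratio therefore has conditional mean at least $1+\varepsilon/20$.

By Remark 2.1, the term $\mathbb EX(P)$ grows by at least this factor, while $\mathbb E\mu^0(P)$ is unchanged. Hence $V_{N+r}(1-\varepsilon/21)\ge V_N$. Apply Theorem 3.1 with budget $N+r$ and accuracies $\varepsilon/21$ and $\delta/21$. For this budget, $\Delta\le3s_{\max}\sqrt N$. $\square$

The condition holds in the first layered experiments of Ryzhov & Powell (2011), where $N=30$, $\lambda_e^2=10^4$ and $\sigma_e^2\le105$. The second scheme has no additive error and uses no extra measurements.

**Corollary 3.2.** *Let $0<\varepsilon\le1/2$. In time $\exp\big(((1+\rho)\log(2mN)/\varepsilon)^{O(1/\varepsilon)}\big)$, we can compute a policy with budget $N$ and the following properties.*

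*(i) If all paths have the same prior value, its value of information is at least $(1-\varepsilon)(V_N-V_0)$.*

*(ii) If all paths have non-negative prior values, its value is at least $(1-\varepsilon)V_N$.*

*For fixed $\varepsilon$, the time is quasi-polynomial in $mN$ whenever $\rho$ is at most polylogarithmic in $mN$.*

**Proof:** Measure an edge with $s_e=s_{\max}$ a total of $N$ times, and use a path containing it exactly when $X_e>0$. By (2) and (3), this gives

$$\mathbb EX(P)=\sqrt{v_e(N)/2\pi}\ \ge\ \frac{\Delta}{4(1+\rho)}.$$

This is a lower bound on $V_N-V_0$ in case (i), and on $V_N$ in case (ii). In case (i), $V_N(\theta)-V_0=\theta(V_N-V_0)$. In case (ii), $V_N(\theta)\ge\theta V_N$ for $\theta\le1$. Apply Theorem 3.1 with accuracies $\varepsilon/2$ and $\delta=\varepsilon/(8(1+\rho))$. $\square$

## 4 A bisection policy

The scheme of Section 3 is too slow for practical use. For equal prior path values, we now give a simple policy that loses only a constant factor when the variances are comparable and the noise is high.

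### 4.1 The Littlestone dimension of the paths

An edge *splits* a family of paths if it belongs to some, but not all, of them. The dimension of Littlestone (1988) is zero for a single path. Otherwise, it is the maximum, over splitting edges, of one plus the smaller of the dimensions of the two resulting families. For general set families, it has no polynomial-time constant-factor approximation under the randomized Gap-ETH (Manurangsi (2023)). Paths are much easier.

Let $H$ be an acyclic graph with an origin and a destination, and discard edges that lie on no path between them. Assign the number 1 to the destination. Working backward, assign to each node the sum of the two largest numbers at the heads of its outgoing edges, or the only such number. Let $\beta^+(H)$ be the number at the origin. The edges used in this recursion form a subgraph with out-degree at most two and $\beta^+(H)$ paths.

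Call a set of paths *binary* if each initial segment is continued in at most two ways. The same recursion shows that $\beta^+(H)$ is the largest size of a binary set. Define $\beta^-(H)$ in the same way on the reversed graph. For the original graph, put $\beta=\max(\beta^+,\beta^-)$. Computing $\beta$ takes $O(m)$ operations.

**Proposition 4.1.** *If a graph has out-degree at most two and at least two paths, we can find in $O(m)$ operations an edge that lies on between $1/3$ and $2/3$ of the paths.*

**Proof:** Let $f(u)$ count the paths from $u$ to $b$. Starting at $a$, always take an edge whose head has the largest $f$. Stop at the first edge $(y,z)$ with $f(z)\le\frac23f(a)$. Since $f(y)>\frac23f(a)$, there is only one route from $a$ to $y$. Exactly $f(z)$ paths therefore use this edge, and $f(z)\ge f(y)/2>\frac13f(a)$. $\square$

**Theorem 4.1.** *In every acyclic graph, the Littlestone dimension $D$ of the set of paths satisfies*

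$$\log_3\beta\ \le\ D\ \le\ 2\log_{3/2}\beta .$$

**Proof:** The paths containing a given edge are exactly the paths of a subgraph, and so are those avoiding it. For the lower bound, we can therefore apply Proposition 4.1 repeatedly, starting from the subgraph with $\beta$ paths and reversing it if necessary.

For the upper bound, put $\psi(H)=0$ if $H$ has one path. Otherwise, put

$$\psi(H)=\log_{3/2}\big(\beta^+(H)\beta^-(H)\big)-1\ \ge\ 1.$$

Let $e$ split the paths of $H$. Let $H_1$ consist of the routes from the origin to $e$, and $H_2$ of the routes from $e$ to the destination. We claim that

$$\min\big\{\psi(H-e),\ \psi(H_1)+\psi(H_2)\big\}\le\psi(H)-1. \tag{5}$$

Concatenating binary sets shows that $\beta^\pm(H)\ge\beta^\pm(H_1)\beta^\pm(H_2)$.

Next, take a largest binary set in $H-e$, and fix a route from the origin that ends with $e$. Consider its longest initial segment that also begins a member of the set. If the set continues this segment in two ways, discard the members using the less frequent continuation. Then add the fixed route, followed by each member of a largest binary set in $H_2$. The result is binary. This and the reversed argument give

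$$\beta^+(H)\ge\beta^+(H_2)+\tfrac12\beta^+(H-e),\qquad \beta^-(H)\ge\beta^-(H_1)+\tfrac12\beta^-(H-e).$$

If deleting $e$ reduces either $\beta^+$ or $\beta^-$ to at most $2/3$ of its value, then (5) holds. Otherwise,

$$\beta^+(H_2)\le\tfrac23\beta^+(H),\qquad\beta^-(H_1)\le\tfrac23\beta^-(H).$$

These inequalities give (5) when $H_1$ or $H_2$ has only one path. When both have several paths, the product inequality gives (5), because 1 is subtracted twice.

After any sequence of splits, the remaining family consists of the paths through a series of subgraphs joined by fixed edges. By (5), one outcome of each further split reduces the sum of $\psi$ over those subgraphs by at least one. Hence $D$ is at most the initial value of $\psi$. $\square$

The logarithm of the total number of paths governs online shortest-path regret when each path has bounded loss (Fan et al. (2025)). It is the wrong quantity here, since any number of parallel edges has $D=1$.

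### 4.2 Performance of the policy

Let $d=\min(N,\lceil\log_3\beta\rceil)$, and start from the subgraph with $\beta$ paths. The *bisection policy* repeats the following step $d$ times. Find the edge $e$ of Proposition 4.1, and measure it $\lfloor N/d\rfloor$ times. Keep the paths containing $e$ if $X_e>0$, and the paths avoiding it otherwise. At the end, recommend any remaining path. Selecting the edges takes $O(md)$ operations.

**Theorem 4.2.** *Suppose that all paths have the same prior value, and that every edge not common to all paths is uncertain. The value of information $I$ of the bisection policy satisfies*

$$s_{\min}\sqrt{\frac{Nd}{4\pi(1+\rho/d)}}\ \le\ I\ \le\ V_N-V_0\ \le\ Cs_{\max}\sqrt{Nd}.$$

*In particular, if $s_{\max}/s_{\min}$ and $\rho/d$ are bounded, the policy obtains a constant fraction of the optimal value of information.*

**Proof:** Each step retains at least a third of the paths, so all $d$ steps can be performed. The measured edges are distinct, and each contributes $\sqrt{v_e(\lfloor N/d\rfloor)/2\pi}$. The lower bound follows from (2).

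For the upper bound, we use a result of Alon et al. (2021). Suppose that a set family has Littlestone dimension $D$, that $\zeta_1,\dots,\zeta_n$ are independent uniform signs, and that each element $x_t$ is a function of the preceding signs. Then

$$\mathbb E\sup_p\sum_{t\le n}\zeta_t1_{\{x_t\in p\}}\le C\sqrt{Dn}. \tag{6}$$

The same bound holds for standard normal variables. To see this, couple each normal variable with a normalized sum of $r$ signs, so that the expected absolute error vanishes as $r\to\infty$. Present each element $r$ times, condition on the auxiliary randomness of the coupling, and apply (6).

For the optimal policy, put $c_t=\mathbb E(Z_t1_{\{e_t\in P\}}\mid Z_1,\dots,Z_{t-1})$. Then $V_N-V_0\le s_{\max}\mathbb E\sum_t|c_t|$. Multiplying each $Z_t$ by the sign of $c_t$, taken to be $+1$ at zero, preserves the joint law of the innovations. Thus $\mathbb E\sum_t|c_t|\le\min(N,C\sqrt{DN})$, and Theorem 4.1 completes the proof. $\square$

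### 4.3 Comparison with the KG policy

The KG policy measures the edge with the greatest expected one-step improvement. Ryzhov & Powell (2011) show that this improvement is $\mathbb E(sZ-g)_+$. Here $s$ is the standard deviation of the step, and $g$ is the absolute difference between the best posterior path values with and without the edge.

**Proposition 4.2.** *For every $N$ and every common noise variance, there is a graph with $m=3N$ edges, zero prior means and prior variances in $[1,1.1]$ on which KG obtains an $O(m^{-1/2})$ fraction of the optimal value of information.*

**Proof:** Join $a$ to $b$ by $N$ direct edges with prior variance 1.1, and also by a chain of $N$ pairs of parallel edges with prior variance 1. Suppose that only direct edges have been measured so far. An unmeasured direct edge remains. It has the same $g$ as every chain edge, and a larger $s$. Hence KG never measures the chain, and its value is at most $(\mathbb E\sum_eX_e^2)^{1/2}\le s_{\max}\sqrt N$.

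Measuring one edge in each pair gives at least $Ns_{\min}/\sqrt{2\pi}$, and $s_{\max}\le1.1\,s_{\min}$. $\square$

## 5 Conclusion

Under high measurement noise, the Bayes-optimal policy for information collection on an acyclic graph can be approximated to any fixed accuracy in quasi-polynomial time, in the senses of Corollaries 3.1 and 3.2. With equal prior path values and comparable variances, a linear-time recursion determines how much can be learned, and bisection collects a constant fraction of it.

Our relative guarantees do not extend to all budgets with these running times. When $\rho$ is large, the additive term in (4) may dominate. We also do not know whether the approximation scheme can be made polynomial, or whether it extends to graphs with cycles, where different legs may share edges.

## References

Afek, Y., Bremler-Barr, A., Kaplan, H., Cohen, E. & Merritt, M. (2002), 'Restoration by path concatenation: fast recovery of MPLS paths', *Distributed Computing* **15**(4), 273–283.

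Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M. & Yogev, E. (2021), Adversarial laws of large numbers and optimal regret in online classification, *in* 'Proceedings of STOC'. arXiv:2101.09054.

Baker, B. (1994), 'Approximation algorithms for NP-complete problems on planar graphs', *Journal of the ACM* **41**(1), 153–180.

Chen, L., Gupta, A., Li, J., Qiao, M. & Wang, R. (2017), Nearly optimal sampling algorithms for combinatorial pure exploration, *in* 'Proceedings of COLT'.

Fan, Z., Maiti, A., Jamieson, K., Ratliff, L. & Farina, G. (2025), 'On the universal near optimality of Hedge in combinatorial settings', arXiv:2510.17099.

Frazier, P., Powell, W. & Dayanik, S. (2008), 'A knowledge gradient policy for sequential information collection', *SIAM Journal on Control and Optimization* **47**(5), 2410–2439.

Fu, H., Li, J. & Xu, P. (2018), A PTAS for a class of stochastic dynamic programs, *in* 'Proceedings of ICALP'. arXiv:1805.07742.

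Guha, S. (2026), 'Budgeted Bayesian bandits for future utilization', arXiv:2610.24156.

Guha, S. & Munagala, K. (2007), Approximation algorithms for budgeted learning problems, *in* 'Proceedings of STOC'.

Gupta, A., Jiang, H., Scully, Z. & Singla, S. (2019), The Markovian price of information, *in* 'Proceedings of IPCO'. arXiv:1902.07856.

Gupta, S. & Miescke, K. (1996), 'Bayesian look ahead one-stage sampling allocations for selection of the best population', *Journal of Statistical Planning and Inference* **54**(2), 229–244.

Katz-Samuels, J., Jain, L., Karnin, Z. & Jamieson, K. (2020), An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits, *in* 'Advances in Neural Information Processing Systems'.

Littlestone, N. (1988), 'Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm', *Machine Learning* **2**(4), 285–318.

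Manurangsi, P. (2023), Improved inapproximability of VC dimension and Littlestone's dimension via (unbalanced) biclique, *in* 'Proceedings of ITCS'.

Matsypura, D., Pan, Y. & Wang, H. (2026), 'Learning shortest paths when data is scarce', arXiv:2601.03629.

Russo, D. & Zou, J. (2016), Controlling bias in adaptive data analysis using information theory, *in* 'Proceedings of AISTATS'.

Ryzhov, I. & Powell, W. (2011), 'Information collection on a graph', *Operations Research* **59**(1), 188–201.

Ryzhov, I. & Powell, W. (2012), 'Information collection for linear programs with uncertain objective coefficients', *SIAM Journal on Optimization* **22**(4), 1344–1368.

Singla, S. (2018), The price of information in combinatorial optimization, *in* 'Proceedings of SODA'.

Talagrand, M. (1996), 'Transportation cost for Gaussian and other product measures', *Geometric and Functional Analysis* **6**(3), 587–600.

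## 6 Appendix: proof of Theorem 3.1

We construct a $K$-local policy with value at least $V_N(1-\varepsilon)-3\delta\Delta$. Rescaling $\delta$ and applying Proposition 3.1 then proves both assertions. The construction only establishes existence, so it need not be efficient.

Let $\theta=1-\varepsilon$, and fix the optimal policy of Section 3.2. A *run* is its vector of innovations $Z=(Z_1,\dots,Z_N)$. The run determines all $e_t$, all $\tilde s_t$ and $P$. Put

$$G=\mathbb EX(P)\ge0,\qquad \bar\Gamma=\mathbb E\Gamma(P)=\theta G+\Delta .$$

For a sufficiently large absolute constant $C_0$, define

$$L=\log\frac{2mN}{\delta},\quad B=\frac{C_0L^5}{\delta^2},\quad q=\Big\lceil\frac2\varepsilon\Big\rceil,\quad\omega=B^q,\quad h=\lceil\omega^2B^2\rceil,\quad\eta=\frac1{hB}.$$

### 6.1 Grouping the edges

For an edge set $A$, let $G(A)=\mathbb E\sum_t\tilde s_tZ_t1_{\{e_t\in A\cap P\}}$ be its contribution to $G$. Edges with $s_e<\delta\Delta/N$ contribute at most $\delta\Delta$ in absolute value, and we will not measure them.

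Place each remaining edge in the class $j\ge0$ for which

$$s_{\max}B^{-j-1}<s_e\le s_{\max}B^{-j}.$$

Since $\Delta\ge s_{\max}\sqrt N$, at most $L$ classes are non-empty. For some residue modulo $q$, the classes with that residue contribute at most $(G+\delta\Delta)/q$. We will not measure these either.

The omitted classes separate the other edges into non-empty *groups* $E_1,\dots,E_R$, where $R\le L$. Let $\underline s_g$ and $\bar s_g$ be the smallest and largest $s_e$ in group $g$. Then

$$\bar s_g\le\omega\underline s_g,\qquad \bar s_{g+1}\le\underline s_g/B,\qquad \sum_gG(E_g)\ge(1-\varepsilon/2)G-2\delta\Delta. \tag{7}$$

### 6.2 Labels of a run

Let $Y_g$ be the list of turns of $P$ at threshold $\underline s_g$, and let $d_g$ be their number. The list $Y_g$ determines $P\cap E_g$. For each group, we mark two kinds of edges of $P$.

- Every $h$th turn in $Y_g$ is a *turn mark*.
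- Put $N_g=hN^2\bar s_g^2/\Delta^2$. Starting from $u=a$, find the first edge $(y,z)$ of $P$ after $u$ such that more than $N_g$ steps of the run measure edges of $E[u,z]$. Call it a *load mark*, and repeat from $u=z$.

The number $k_g$ of these marks, counted with multiplicity, is at most $d_g/h+N/N_g$. Proposition 3.2 and (7) give

$$\bar s_g^2Nk_i\le\frac{C\Gamma(P)^2}{B^2}\quad(i\le g),\qquad\bar s_g^2N(d_i+1)\le\frac{C\Gamma(P)^2}{B^2}\quad(i<g). \tag{8}$$

Deleting the marks of groups $1,\dots,g$ divides $P$ into stretches. We call their endpoint pairs $I=(u,v)$ the *windows* of stage $g$, and write $E[I]=E[u,v]$. The *allowance* of $I$ is the number of steps of the run that measure edges of $E[I]\setminus(E_1\cup\dots\cup E_{g-1})$. Because of the load marks, it is at most $N_g$.

The *label* $\Lambda_g$ lists the turn marks, load marks and allowances of stages $1,\dots,g$, together with $Y_1,\dots,Y_{g-1}$. It is a function of the run, and $\Lambda_{g+1}$ determines both $\Lambda_g$ and $Y_g$. Let $\pi_g$ be the probability of the realized label, and put $\iota_g=\log(1/\pi_g)$.

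**Proposition 6.1.** $\ \bar s_g\sqrt N\;\mathbb E\sqrt{\iota_g}\le CL^{3/2}\bar\Gamma/\sqrt B.$

**Proof:** Write the label as a word over $M=m+N+2$ letters: the edges, the integers $0,\dots,N$, and a separator. If $g=1$ and there are no marks, the only allowance is $N$, and we use the empty word. In all cases, the length $\ell$ satisfies

$$\ell\le CR\Big(\sum_{i\le g}k_i+\sum_{i<g}(d_i+1)\Big).$$

By (8),

$$\bar s_g\sqrt N\;\mathbb E\sqrt\ell\le CL\bar\Gamma/B. \tag{9}$$

Let $r=\mathbb P(\ell\ge1)\le\mathbb E\sqrt\ell$. The empty word contributes $(1-r)\sqrt{-\log(1-r)}\le\sqrt r$ to $\mathbb E\sqrt{\iota_g}$.

Give each non-empty word the weight $Q=(2M)^{-\ell}$. These weights sum to one. On non-empty words,

$$\sqrt{\iota_g}\le\sqrt{\ell\log(2M)}+\sqrt{Q/\pi_g}.$$

By the Cauchy–Schwarz inequality, the last term contributes at most $\sqrt r$. Therefore

$$\mathbb E\sqrt{\iota_g}\le\sqrt{\log(2M)}\;\mathbb E\sqrt\ell+2\big(\mathbb E\sqrt\ell\big)^{1/2}.$$

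The result follows from (9) and $\bar s_g\sqrt N\le\bar\Gamma$. $\square$

### 6.3 Construction of the policy

First simulate a run, and retain only $\Lambda_1$. For $g=1,\dots,R$, stage $g$ does the following:

1. Split the legs at the endpoints of the new marks, and give each window at least its allowance as its budget.
2. Generate a new run from the conditional law given $\Lambda_g$, making real measurements in $E_g$ as described below.
3. If $g<R$, compute $\Lambda_{g+1}$ from this run.

Finally, recommend the path of the last run. By induction, each run has the standard Gaussian law. The final path contains all marks, and agrees on $E_g$ with the path of stage $g$.

*Generating the run.* Fix a stage, and let $\mathcal F_t=\sigma(\Lambda_g,Z_1,\dots,Z_t)$. Take independent standard normal inputs $W_1,\dots,W_N$. Set $Z_t=F_t^{-1}(\Phi(W_t))$, where $F_t$ is the conditional cdf of $Z_t$ given $\mathcal F_{t-1}$, and $\Phi$ is the normal cdf. Each $F_t$ is continuous, so $W_t$ is $\mathcal F_t$-measurable.

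Talagrand (1996) shows that, in this monotone coupling of a law $\nu$ with the standard normal law, the mean squared distance is at most $2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,1))$. The conditional law of the run has relative entropy $\iota_g$ with respect to the standard Gaussian law. The chain rule gives

$$\mathbb E\Big(\sum_t(Z_t-W_t)^2\ \Big|\ \Lambda_g\Big)\le2\iota_g. \tag{10}$$

*Epochs and cells.* The turn marks of group $g$ divide the skeleton at threshold $\underline s_g$ into *sections*. Each section has fewer than $h$ turns, so it takes at most $(m+1)^h$ values given $\Lambda_g$. Each window $I$ lies between the endpoints of one section, and that section agrees with $P$ on $E_g\cap E[I]$. Let $\nu_t$ be its conditional law given $\mathcal F_t$.

The first *epoch* of $I$ starts at time 0. If an epoch starts at time $\tau$, the next starts at the first time $t$ when the total variation distance between $\nu_t$ and $\nu_\tau$ exceeds $\eta$. Step $t$ belongs to the epoch in force at time $t-1$.

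At the start of each epoch, form the cells of Proposition 3.3 for $\nu_\tau$, using a fixed selection rule. At any step $t$, two edges $e,e'\in E_g\cap E[I]$ in the same current cell then satisfy

$$\mathbb P\big(1_{\{e\in P\}}\ne1_{\{e'\in P\}}\mid\mathcal F_{t-1}\big)\le2\eta. \tag{11}$$

Let $\tau'$ be the start of the next epoch, or $N$ if there is none. Since $\nu_t$ is a martingale, its expected entropy decrease from $\tau$ to $\tau'$ equals $\mathbb E(\mathrm{KL}(\nu_{\tau'}\|\nu_\tau)\mid\mathcal F_\tau)$. By Pinsker's inequality, this is at least $2\eta^2$ times the conditional probability of another epoch. From the start of any epoch, the expected number of later epochs is therefore at most $h\log(m+1)/(2\eta^2)$.

Repeated use of Markov's inequality shows that the probability of more than

$$J=\Big\lceil\frac{h\log(m+1)}{\eta^2}\Big\rceil\cdot\Big\lceil\log_2\frac{m+1}\eta\Big\rceil$$

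epochs is at most $\eta/(m+1)$. We *abandon* a window for the rest of the stage when its epoch $J+1$ starts. Given $\Lambda_g$, the probability that any window is abandoned is at most $\eta$.

*Real measurements.* Call an edge *opened* once it has really been measured. An opened edge with $k$ real measurements is *fresh* if $k+1\le\eta n_e$, and *stale* otherwise. If $e_t\in E_g\cap E[I]$ for a window $I$ that has not been abandoned, choose $e'_t$ as follows:

(a) If there is a fresh edge $e'\in E_g\cap E[I]$ in the cell of $e_t$ with $s_{e'}\ge(1-\eta)s_{e_t}$, let $e'_t$ be the first such edge.

(b) Otherwise, let $e'_t=e_t$.

For $e\in E_g$, define $c_t(e)=\mathbb E(W_t1_{\{e\in P\}}\mid\mathcal F_{t-1})$. Measure $e'_t$, and let $W_t$ be its innovation multiplied by the sign of $c_t(e'_t)$, taken to be $+1$ at zero. In every other step, generate $W_t$ artificially. As in Remark 2.1, the inputs have the required law.

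### 6.4 The policy is local

The real measurements in a window do not outnumber the group-$g$ steps of the current run in that window. The next allowances are computed from the same run and exclude those steps. The remaining budget therefore covers all the new windows inside the old one.

It remains to count the edges of $E_g$ opened in a window. Divide the range of $s_e$ into $O(1+\eta^{-1}\log\omega)$ bands, so that values in one band are within a factor $1-\eta$ of each other. Classify each opening by its epoch, cell and band. Among openings of the same type, all but the last must be stale, since rule (a) would otherwise have prevented the last one.

A stale edge has $k\ge1$ and $k+1>\eta n_e$, so $k\ge\eta(n_e+1)/3$. By (3) and (7),

$$n_e+1=\frac{\sigma_e^2}{s_e^2}\ge\frac{N^2s_e^2}{\Delta^2}\ge\frac{N_g}{h\omega^2}.$$

The window receives at most $N_g$ measurements in this stage, so at most $3h\omega^2/\eta$ of its edges in $E_g$ are stale. The number of openings is thus at most

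$$CJ\,(h\log m/\eta)^2\,(1+\eta^{-1}\log\omega)+3h\omega^2/\eta=(\omega B)^{O(1)}.$$

Each window lies inside one window of each earlier stage. Summing over the groups, the policy is $K$-local with

$$K=R\,(\omega B)^{O(1)}=(\log(2mN)/\delta)^{O(1/\varepsilon)}.$$

### 6.5 The value of the policy

Let $s'_t$ be the standard deviation of a real step. We first check that

$$s'_t\ge(1-2\eta)\tilde s_t. \tag{12}$$

Under rule (a), freshness and (1) give $s'_t\ge(1-\eta)s_{e'_t}\ge(1-\eta)^2s_{e_t}$. Under rule (b), suppose that step $t$ is the run's $k$th request for $e$. This edge has received at most $\eta n_e$ measurements under rule (a), at most $k-1$ under rule (b), and none in earlier stages. Inequality (1) again gives (12).

Next, define

$$A_t^2=\mathbb E\Big(\mathbb E(W_t\mid\mathcal F_{t-1},Y_g)^2\ \Big|\ \mathcal F_{t-1}\Big).$$

Since $Y_g$ determines $P\cap E_g$, the Cauchy–Schwarz inequality and (11) give

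$$|c_t(e)|\le A_t\quad(e\in E_g),\qquad|c_t(e'_t)-c_t(e_t)|\le\sqrt{2\eta}\,A_t. \tag{13}$$

Given $\Lambda_g$, the vector $W$ is standard Gaussian. Conditioning further on $Y_g=y$ gives it relative entropy $-\log\mathbb P(Y_g=y\mid\Lambda_g)$. A law on the real line with mean $x$ has relative entropy at least $x^2/2$ with respect to $\mathcal N(0,1)$. By the chain rule, $\mathbb E(\sum_tA_t^2\mid\Lambda_g)$ is at most twice the entropy of $Y_g$ given the realized label. There are at most $k_g+1$ sections, so

$$\mathbb E\Big(\sum_tA_t^2\ \Big|\ \Lambda_g\Big)\le2(k_g+1)\,h\log(m+1). \tag{14}$$

Consider a step with $e_t\in E_g$. If $e_t$ belongs to no window's edge set, the label determines whether it is in $P$, and $c_t(e_t)=0$. If its window has been abandoned, the step contributes zero. Otherwise, it contributes $s'_t|c_t(e'_t)|$ in conditional expectation, because the final path agrees with $P$ on $E_g$.

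Let $D_t$ indicate that some window has been abandoned before step $t$. By (12) and (13), the contribution in all three cases is at least

$$\tilde s_tc_t(e_t)-\bar s_gA_t\big(4\sqrt\eta+D_t\big). \tag{15}$$

We sum (15) over the steps with $e_t\in E_g$ and take expectations. By (10) and Proposition 6.1, the first terms give

$$\mathbb E\sum_t\tilde s_tW_t1_{\{e_t\in E_g\cap P\}}\ \ge\ G(E_g)-\bar s_g\sqrt{2N}\;\mathbb E\sqrt{\iota_g}\ \ge\ G(E_g)-\frac{CL^{3/2}\bar\Gamma}{\sqrt B}.$$

For the second terms, apply the Cauchy–Schwarz inequality conditionally on $\Lambda_g$, using (14) and $\mathbb E(D_t\mid\Lambda_g)\le\eta$. Their total is at most

$$C\sqrt{\eta hL}\;\mathbb E\Big(\bar s_g\sqrt{N(k_g+1)}\Big)\le C\sqrt{L/B}\;\bar\Gamma,$$

where we used (8), $\bar s_g\sqrt N\le\Delta$ and $\eta h=1/B$.

Over all $R\le L$ groups, the loss is at most $CL^{5/2}\bar\Gamma/\sqrt B$. This is at most $\delta\bar\Gamma/2$ when $C_0$ is large enough. The final path has the same law as $P$. By (7) and $\delta\le\varepsilon$, the value of the policy is at least

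$$\mathbb E\mu^0(P)+\Big(1-\frac\varepsilon2\Big)G-2\delta\Delta-\frac\delta2(G+\Delta)\ \ge\ \mathbb E\mu^0(P)+(1-\varepsilon)G-3\delta\Delta .$$

The right-hand side equals $V_N(1-\varepsilon)-3\delta\Delta$. $\square$
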